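# A Nearly Quartic Lower Bound and a Depth Hierarchy for Olivetti's Sequent Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyersdorff and Chew proved that Olivetti's sequent calculus MLK for minimal entailment p-simulates his tableau system OTAB, and they singled out MLK as the strongest known calculus. We prove unconditional lower bounds for MLK. Our main result gives explicit true sequents of size $N$ whose MLK-proofs need $N^{4-o(1)}$ symbols. The bound counts only the minimality axioms, so it holds even if classical reasoning is free. For this measure, any exponent above 4 would imply a supercubic De Morgan formula lower bound for NP. We also show that bounding the depth of the minimality axioms, and nothing else, gives an infinite hierarchy with gaps $2^{N^{\Omega(1)}}$ between consecutive levels. Its first level already simulates OTAB. Finally, we answer a question of Beyersdorff and Chew by showing that the calculus CIRC does not simulate OTAB.

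## Introduction

Minimal entailment draws conclusions from the inclusion-minimal models of a theory. It is the basic form of circumscription (McCarthy 1980), and its propositional version is $\Pi_2^p$-complete (Eiter and Gottlob 1993). Every proof system for it therefore needs long proofs unless NP = coNP. Proof complexity asks for such bounds without assumptions.

Four calculi have been compared from this angle: Olivetti's (1992) sequent calculus MLK and tableau OTAB, Niemelä's (1996) tableau NTAB, and the calculus CIRC of Bonatti and Olivetti (2002). Beyersdorff and Chew (2014a; 2014b) proved lower bounds for the last three and showed that MLK p-simulates each of them. For MLK itself we know of no earlier unconditional superquadratic bound. There is an apparent reason: MLK contains Gentzen's LK with cut, and the best known size lower bounds for LK and Frege systems are quadratic, cf. (Krajíček 1995).

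Our main contribution is a lower bound of $N^4/2^{O(\sqrt{\log N})}$ for unrestricted, dag-like MLK (Theorem 16). It holds for the *weight* of a proof, by which we mean the total size of its minimality axioms. The exponent is larger by one than that of the best known De Morgan formula lower bounds (Håstad 1998; Tal 2014). For weight, it cannot be raised without raising theirs (Theorem 17).

The proof reads a minimality axiom as a test that permits one atom to be deleted from a model. The difficulty is that the prover chooses the atom, and we deal with this in two steps. First, we run two computations and mask each with the output of the other, so that every atom is hard to delete. Second, we lay out the computations on a fault-tolerant network. If only few atoms have large axioms, we can route the computations around them. The prover must then pay a nearly cubic price at linearly many places.

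We also locate the simulation of OTAB inside MLK. Let $\mathrm{MLK}_d$ allow only minimality axioms of depth $d$, with no restriction on other formulae. The simulation lands in $\mathrm{MLK}_1$, and we show that $\mathrm{MLK}_{d+1}$ is exponentially stronger than $\mathrm{MLK}_d$ for every $d$ (Theorem 20). The earlier separation of OTAB from MLK uses inconsistent theories and is classical in nature, whereas these separations persist when classical reasoning is free. A short example then shows that MLK cannot be replaced by CIRC in the simulation (Theorem 21), which was left open in (Beyersdorff and Chew 2014b).

Several ideas come from earlier work. Hrubeš (2009) obtained lower bounds for modal logics by counting only non-classical axioms. Extracting circuits from proofs is a standard method for quantified Boolean formulae (Beyersdorff et al. 2020). Our sequents use the saturation technique of Eiter and Gottlob (1993). Our hard function is a variant of Andreev's (1987) with an encoded table, an idea of Komargodski and Raz (2013); see also (Komargodski, Raz, and Tal 2017). Its analysis follows Impagliazzo, Meka, and Zuckerman (2012) and Tal (2014).

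After fixing notation and recalling MLK, we show how to extract formulae from proofs. The next section contains the main lower bound, and two further sections contain the separations.

## Preliminaries

Formulae are built from atoms with $\bot,\top,\neg,\vee,\wedge,\to$. The *size* of a formula, sequent or proof is its number of symbols, with all formulae written out in full. The *leaves* of a formula are its occurrences of atoms. Without adding leaves, any formula can be rewritten as a constant or as a binary $\wedge,\vee$-tree of literals. We write $\neg P=\{\neg p\mid p\in P\}$. Logarithms are to base 2.

The classes $\Sigma_0=\Pi_0$ consist of literals and constants. A $\Pi_{d+1}$-formula is a conjunction of one or more $\Sigma_d$-formulae, in any bracketing, and $\Sigma_{d+1}$ is defined dually. For such a formula $A$, we write $\overline A$ for its negation with $\neg$ pushed to the leaves.

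**Minimal Entailment.** A model is the set of atoms it makes true, taken from a finite set that contains all atoms under discussion. For finite sets of formulae $\Gamma,\Delta$, the sequent $\Gamma\vdash_M\Delta$ is *true* if every inclusion-minimal model of $\Gamma$ satisfies some member of $\Delta$.

**Proof Complexity.** One proof system *simulates* another if proofs in the latter can be converted to proofs of the same statements in the former with polynomial growth in size. It *p-simulates* it if the conversion takes polynomial time (Cook and Reckhow 1979).

**Formulae and Networks.** We use three known theorems. The first follows from the quantum algorithm for formula evaluation by standard error reduction.

**Theorem 1 (Reichardt 2011; Beals et al. 2001).** *There is a constant $\beta$ with the following property. Let $\ell\ge1$ and $0<\delta\le1/2$, and let $g$ be a formula with at most $\ell$ leaves, viewed as a $\pm1$-valued function. Then some real polynomial of degree at most $\beta\sqrt\ell\log(1/\delta)$ is within $\delta$ of $g$ on every input.*

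**Theorem 2 (Alon and Chung 1988).** *There are explicit graphs $\mathcal G_m$ with $O(m)$ vertices and bounded degree in which every set of at least half of the vertices contains a path on $m$ vertices.*

**Theorem 3 (Håstad 1986).** *For every $d\ge1$ there is an $\varepsilon>0$ such that, for infinitely many $n$, some read-once $\Sigma_{d+2}$-formula in $n$ variables has no unbounded fan-in circuit of depth $d+1$ and size below $2^{n^\varepsilon}$.*

## Olivetti's sequent calculus and its fragments

MLK derives classical sequents $\Gamma\vdash\Delta$ by the rules of LK, including cut. Its *minimality axioms* are the sequents
$$\Lambda\vdash_M\neg p,\qquad\text{where the atom $p$ has no positive occurrence in $\Lambda$.}$$
The side condition ensures that $M\models\Lambda$ implies $M\setminus\{p\}\models\Lambda$. The remaining rules are:

$$\frac{\Gamma\vdash\Delta}{\Gamma\vdash_M\Delta}\,(\vdash\vdash_M)\qquad
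\frac{\Gamma\vdash_M\Sigma,A\quad A,\Gamma\vdash_M\Delta}{\Gamma\vdash_M\Sigma,\Delta}\,(\text{M-cut})\qquad
\frac{\Gamma\vdash_M A\quad\Gamma\vdash_M\Delta}{\Gamma,A\vdash_M\Delta}\,(\bullet\vdash_M)$$

$$\frac{\Gamma\vdash_M\Sigma,A\quad\Gamma\vdash_M\Sigma,B}{\Gamma\vdash_M\Sigma,A\wedge B}\,(\vdash_M\wedge)\qquad
\frac{A,\Gamma\vdash_M\Sigma\quad B,\Gamma\vdash_M\Sigma}{A\vee B,\Gamma\vdash_M\Sigma}\,(\vee\vdash_M)$$

$$\frac{\Gamma\vdash_M\Sigma,A_i}{\Gamma\vdash_M\Sigma,A_1\vee A_2}\,(\vdash_M\vee)\qquad
\frac{A,\Gamma\vdash_M\Sigma}{\Gamma\vdash_M\Sigma,\neg A}\,(\vdash_M\neg)\qquad
\frac{A,\Gamma\vdash_M\Sigma,B}{\Gamma\vdash_M\Sigma,A\to B}\,(\vdash_M\to)$$

Beyersdorff and Chew (2014b) print $(\bullet\vdash_M)$ with a set in place of $A$, but apply it only to single formulae. This reading is necessary, since otherwise $\vdash_M p,\top$ and $\vdash_M\neg p$ would yield the false sequent $p,\top\vdash_M\neg p$.

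**Theorem 4 (Olivetti 1992).** *MLK is sound and complete for minimal entailment.*

**Definition 5.** The *weight* of an MLK-proof is the total size of its distinct minimality axioms. For $d\ge1$, an $\mathrm{MLK}_d$-proof is an MLK-proof in which the antecedent of every minimality axiom consists of $\Pi_d$-formulae.

Weight is at most size. Since LK is complete, the least weight of a proof of a sequent does not change if all true classical sequents are admitted as axioms.

In the translation of Beyersdorff and Chew (2014b), the antecedent of each minimality axiom is a set of literals or a conjunction of atoms. Hence $\mathrm{MLK}_1$ p-simulates OTAB, and every $\mathrm{MLK}_d$ is complete.

Both of our upper bounds for MLK come from the following lemma.

**Lemma 6.** *Let $P$ be a non-empty set of atoms. Let $U$ and $A_p,R_p$ $(p\in P)$ be formulae such that $p$ does not occur in $A_p$, and put $E=\bigwedge_{p\in P}(R_p\to\neg p)$. Suppose we have LK-proofs of*
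$$A_p\vdash U,\qquad A_p\vdash R_p,\qquad U,R_p\vdash A_p,\qquad\Gamma\vdash U,\qquad U,E\vdash\gamma,\qquad U,E\vdash\Delta$$
*for all $p\in P$ and $\gamma\in\Gamma$. Then $\Gamma\vdash_M\Delta$ has an MLK-proof, of size polynomial in their total size, whose only minimality axioms are the sequents $A_p\vdash_M\neg p$.*

*Proof.* We use a derived rule known from cumulative logic (Kraus, Lehmann, and Magidor 1990). Suppose we have $A\vdash_M\Delta'$, $\Gamma'\vdash A$, and $A\vdash_M\gamma$ for all $\gamma\in\Gamma'$. With $(\bullet\vdash_M)$, add the members of $\Gamma'$ one at a time to the antecedents of all these $\vdash_M$-sequents. This gives $A,\Gamma'\vdash_M\Delta'$. Then $(\vdash\vdash_M)$ and (M-cut) give $\Gamma'\vdash_M\Delta'$.

For $A=A_p$, the derived rule turns the axiom into $U,R_p\vdash_M\neg p$. Rules $(\vdash_M\to)$ and $(\vdash_M\wedge)$ give $U\vdash_M E$. By (M-cut) we obtain $U\vdash_M\Delta$ and $U\vdash_M\gamma$ for all $\gamma\in\Gamma$. The derived rule for $A=U$ finishes the proof. ∎

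## Extracting formulae from MLK-proofs

We first show that a proof must discard each classical countermodel by a single axiom. The statement is related to Adams's (1975) criterion for entailment between conditionals.

**Lemma 7.** *Let $\pi$ be an MLK-proof of $\Gamma_0\vdash_M\Delta_0$. Call a set of formulae* safe *if each of its models contains a model of $\Gamma_0$. If $M$ satisfies $\Gamma_0$ and no member of $\Delta_0$, then $\pi$ contains a minimality axiom $\Lambda\vdash_M\neg p$ such that $\Lambda$ is safe, $M\models\Lambda$ and $p\in M$.*

*Proof.* Call a sequent $\Gamma\vdash_M\Delta$ of $\pi$ *critical* if $\Gamma$ is safe and $M$ satisfies $\Gamma$ but no member of $\Delta$. The final sequent is critical. It suffices to show that the first critical sequent is an axiom.

It is not derived by $(\vdash\vdash_M)$, because LK is sound.

Suppose it is $\Gamma,A\vdash_M\Delta$ and is derived by $(\bullet\vdash_M)$. Every model of $\Gamma$ contains a minimal one. This minimal model satisfies $A$, as the premise $\Gamma\vdash_M A$ is true, and hence it contains a model of $\Gamma_0$. So $\Gamma$ is safe, and the earlier sequent $\Gamma\vdash_M\Delta$ is critical.

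In every other rule, the antecedent of each premise implies that of the conclusion, so it inherits safety. These rules also preserve classical truth in the single model $M$. Again some premise would be critical. ∎

Our hard sequents have two kinds of variables. An *input* $x\in X$ is an atom with a companion atom $x'$. Let $I$ consist of the clauses $x\vee x'$ and $\neg x\vee\neg x'$ for $x\in X$. A *cell* $y$ is a pair of atoms $y^0,y^1$. It is *full* if both are true, and it *holds the bit* $b$ if only $y^b$ is true. Let $W$ be the set of all cell atoms.

Let $K$ be a Boolean condition that mentions a bounded number of inputs and cells, including at least one cell. We write $[K]$ for a constant-size set of clauses expressing:

> the cells mentioned in $K$ are all full, or they all hold bits and $K$ is true.

For an input $x$, the set $x\to[K]$ is obtained by adding $\neg x$ to each of these clauses.

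**Definition 8.** A *saturation sequent* has the form $I,\Psi,\Theta\vdash_M\neg W$. Here $\Psi$ is a set of clauses over $X$, and $\Theta$ is a set of clauses over $X\cup W$ that is satisfied whenever all cells are full. A *solution* for an assignment $a$ to $X$ is a subset of $W$ that satisfies $\Theta$ together with $a$. It is *proper* if it differs from $W$.

If every $a\models\Psi$ has a proper solution, then no minimal model contains $W$, and the sequent is true.

Fix a proof of a saturation sequent. For each of its minimality axioms $\Lambda\vdash_M\neg p$ with $\Lambda$ safe and $p\in W$, we define a formula over $X$, called a *guard for $p$*. Take $\bigwedge\Lambda$ and replace each $x'$ by $\neg x$, each atom of $W$ by $\top$, and every other atom outside $X$ by $\bot$. Then simplify double negations and negated constants. This adds no leaves and preserves membership in $\Pi_d$.

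**Lemma 9.**
1. *If $a$ satisfies a guard for $p$, then some solution for $a$ omits $p$.*
2. *Every $a\models\Psi$ satisfies some guard.*

*Proof.* Let $M_a$ consist of $W$, the inputs true in $a$, and the companions of the inputs false in $a$. Then $a$ satisfies the guard obtained from $\Lambda$ exactly if $M_a\models\Lambda$.

Let $\Lambda\vdash_M\neg p$ be any minimality axiom with $\Lambda$ safe and $M_a\models\Lambda$. Then $M_a\setminus\{p\}$ satisfies $\Lambda$, so it contains a model $M'$ of $I,\Psi,\Theta$. Because of $I$, the models $M'$ and $M_a$ agree on inputs and companions. Thus $M'\cap W$ is a solution for $a$ that omits $p$, which proves item 1.

If $a\models\Psi$, Lemma 7 supplies such an axiom with $p\in M_a$. Since $p\in M_a\setminus M'\subseteq W$, item 2 follows. ∎

When the proper solution is unique, a guard therefore predicts the bit in some cell. We will arrange that every such prediction reveals a value of a hard function $h:\{0,1\}^n\to\{0,1\}$. Call a function of $(a_0,a_1)\in\{0,1\}^n\times\{0,1\}^n$ *$h$-masked* if it has the form $h(a_s)\oplus g(a_{1-s})$ for some $s\in\{0,1\}$ and some function $g$.

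**Lemma 10.** *Let $\emptyset\ne A\subseteq\{0,1\}^n$, and let $G_1,\dots,G_r$ be formulae in two blocks of $n$ variables. Suppose that every pair in $A\times A$ satisfies some $G_i$, and that for each $i$ some $h$-masked function is constant on the models of $G_i$. Then fixing one block in some $G_i$ gives a formula that accepts at least $|A|/r$ points of $A$ and on whose models $h$ is constant.*

*Proof.* Some $G_i$ accepts at least $|A|^2/r$ pairs from $A\times A$. Let $h(a_s)\oplus g(a_{1-s})$ be constant on its models. By averaging, we can fix $a_{1-s}\in A$ so that at least $|A|/r$ points $a_s\in A$ are accepted. This also fixes $g(a_{1-s})$. ∎

## Bounding the size of MLK-proofs

Throughout this section $m$ is sufficiently large, and
$$k=\lceil3\log m\rceil+1,\qquad w=\lceil\sqrt{\log m}\,\rceil,\qquad\ell=m^22^{-6w},\qquad L=m^32^{-17w}.$$
Identify the field $\mathbb F$ of order $2^k$ with $\{0,1\}^k$ through a polynomial basis, and let $\lambda:\mathbb F\to\{0,1\}$ be the first coordinate. For $t\in\mathbb F^m$, define functions on $\mathbb F$ and $\mathbb F^m$ by
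$$f_t(z)=\lambda\Big(\sum_{i=1}^m t_iz^{m-i}\Big),\qquad h_t(\xi_1,\dots,\xi_m)=f_t(\xi_1+\dots+\xi_m).$$

We first show that, for a suitable $t$, no small formula defines a large set on which $h_t$ is constant. The next two lemmas adapt arguments of Impagliazzo, Meka, and Zuckerman (2012) and Tal (2014). We prove them in the form we need.

**Lemma 11.** *A formula with at most $L$ leaves is equivalent to $H(g_1,\dots,g_r)$, where $H$ is a read-once $\wedge,\vee$-formula, each $g_i$ has at most $2\ell$ leaves, and $r\le m2^{-10w}$.*

*Proof.* If there are at most $\ell$ leaves, take $r=1$. Otherwise write the formula as an $\wedge,\vee$-tree, and call a node *heavy* if more than $\ell$ leaves lie below it.

At most $L/\ell$ heavy nodes have no heavy child. Each of them has at most $2\ell$ leaves below it and becomes one of the $g_i$. Fewer than $L/\ell$ nodes have two heavy children. The other heavy nodes therefore form at most $2L/\ell$ chains, and each of them has one light child.

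Cut each chain greedily into segments whose light children have at most $2\ell$ leaves in total, and more than $\ell$ except possibly in the last segment. There are at most $3L/\ell$ segments. A segment is monotone in the value $u$ that enters it from below. It thus computes $g\vee(u\wedge g')$, where $g$ and $g'$ result from setting $u$ to $0$ and $1$. Replacing all segments in this way gives $r\le7L/\ell\le m2^{-10w}$. ∎

Let $\rho$ be the following random restriction of the $mk$ bits of $\xi_1,\dots,\xi_m$. Independently for each $j\le k$, choose $i\le m$ uniformly and leave the $j$-th bit of $\xi_i$ free. Fix all other bits uniformly at random.

We use basic Fourier analysis, cf. (O'Donnell 2014). The Fourier coefficients of a $\pm1$-valued function of degree at most $e$ are multiples of $2^{-e}$, because its multilinear polynomial in $0/1$-variables has integer coefficients.

**Lemma 12.** *If $g$ has at most $2\ell$ leaves, then $\Pr[\deg(g|_\rho)>4w]\le m^{-4}$.*

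*Proof.* Let $J$ be the set of free variables, and fix $e\ge1$. If $g|_\rho$ has degree exactly $e$, then its squared Fourier coefficients on level $e$ sum to at least $4^{-e}$. The expectation of this sum is
$$\sum_S\hat g(S)^2\Pr[\,|S\cap J|=e\,].$$

Apply Theorem 1 with $\delta=2^{-we}$, and put $D=\beta\sqrt{2\ell}\,we$. By Parseval's identity, the sets with $|S|>D$ contribute at most $\delta^2$. Any $e$ given variables are all free with probability at most $m^{-e}$. So for $|S|\le D$,
$$\Pr[\,|S\cap J|=e\,]\le\binom{|S|}{e}m^{-e}\le\Big(\frac{3D}{em}\Big)^e=\big(3\sqrt2\,\beta w2^{-3w}\big)^e\le2^{-2we}.$$

Markov's inequality gives $\Pr[\deg(g|_\rho)=e]\le2\cdot4^e\cdot2^{-2we}\le2^{-we}$. The sum over $e>4w$ is at most $2^{-4w^2}\le m^{-4}$. ∎

**Lemma 13.** *There is a $t\in\mathbb F^m$ with the following property. If a formula accepts at least a fraction $m^{-2}$ of $\mathbb F^m$ and $h_t$ is constant on its models, then it has more than $L$ leaves.*

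*Proof.* Let $\mathcal C$ be the class of Boolean functions on $\mathbb F$ of the form $H(g_1,\dots,g_r)$, where $H$ is a read-once $\wedge,\vee$-formula, $r\le m2^{-10w}$, and each $g_i$ is a Boolean function of degree at most $4w$.

By Parseval's identity, each $g_i$ has at most $2^{8w}$ non-zero Fourier coefficients. Each coefficient is described, with its index, by $k+4w+2\le2^w$ bits. There are at most $8^r$ choices for $H$, with its variables in left-to-right order. Hence
$$|\mathcal C|\le\sum_{r\le m2^{-10w}}\big(8\cdot2^{2^{9w}}\big)^r\le2^{m/2}.$$

For uniformly random $t$, the values of $f_t$ at any $m$ distinct points are independent uniform bits, by interpolation. They are all equal with probability $2^{1-m}$. By the union bound we can fix $t$ so that, for every member of $\mathcal C$ that accepts at least $m$ points, $f_t$ is not constant on these points.

Suppose a formula $G$ with at most $L$ leaves violates the lemma for this $t$. Under $\rho$, the map from the free bits to $z=\xi_1+\dots+\xi_m$ is a translation of $\{0,1\}^k$, and so preserves degrees. By Lemmas 11 and 12, $G|_\rho$ lies in $\mathcal C$, as a function of $z$, with probability at least $1-m^{-3}$.

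The expected fraction of points accepted by $G|_\rho$ is at least $m^{-2}$. So for some $\rho$, the function $G|_\rho$ lies in $\mathcal C$ and accepts at least $(m^{-2}-m^{-3})2^k\ge m$ points. But $f_t$ is constant on them, a contradiction. ∎

We now build the hard sequents. The function $h_t$ can be evaluated along a path, with little work at each vertex. Let $B$ be a circuit with $O(k^2)$ nodes and fan-in at most two for the map
$$\big((z,\sigma,\tau),(\xi,t)\big)\longmapsto(z,\ \sigma+\xi,\ \tau z+t),$$
which takes a *state* in $\mathbb F^3$ and a *letter* in $\mathbb F^2$ to a new state. Its nodes are $3k$ entry nodes for the old state, $2k$ letter nodes, and gates. Among the gates are $3k$ exit nodes for the new state.

Every vertex of $\mathcal G_m$ receives two copies of $B$, one for each *side* $s\in\{0,1\}$.

**Definition 14.** The saturation sequent $\mathcal N_m$ is defined as follows.

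Its inputs are the bits of a letter $(\xi_{v,s},t_{v,s})$ for each vertex $v$ and side $s$, together with *control inputs*. These are $\mathit{on}_v$, $\mathit{first}_v$ and $\mathit{last}_v$ for each vertex, and $\mathit{arc}_{uv}$ for each ordered pair of adjacent vertices.

The set $\Psi$ contains the clause $\bigvee_v\mathit{first}_v$ and, for each $v$, clauses expressing the integer equations
$$\mathit{first}_v+\sum_u\mathit{arc}_{uv}\;=\;\mathit{on}_v\;=\;\mathit{last}_v+\sum_u\mathit{arc}_{vu}.$$

The cells at $v$ are $c_{v,0}$, $c_{v,1}$, and $y_{v,s,g}$ for each side $s$ and node $g$ of $B$. In conditions, $\tilde y_{v,s,g}$ abbreviates $y_{v,s,g}\oplus c_{v,1-s}$, which we call the *decoded value*. The set $\Theta$ consists of the following clauses, for all $v$, all neighbours $u$ of $v$, and both sides $s$.

1. $\mathit{on}_v\vee p$, for each cell atom $p$ at $v$.
2. $[K]$, where $K$ is the always true condition that mentions $c_{v,0}$ and one other cell at $v$, for each such cell.
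3. $[K]$, for each letter node or gate $g$. For a letter node, $K$ says that $\tilde y_{v,s,g}$ equals the corresponding bit of $(\xi_{v,s},t_{v,s})$. For a gate, it says that $\tilde y_{v,s,g}$ is computed correctly from the decoded values of its predecessors.
4. $\mathit{arc}_{uv}\to[c_{u,s}=c_{v,s}]$, and $\mathit{arc}_{uv}\to[y_{u,s,g}=y_{v,s,g'}]$ for each exit node $g$ and its matching entry node $g'$.
5. $\mathit{first}_v\to[\tilde y_{v,s,g}=0]$, for each entry node $g$ of $\sigma$ or $\tau$.
6. $\mathit{last}_v\to[\tilde y_{v,s,g}=\tilde y_{v,s,g'}]$, for exit nodes $g,g'$ that carry corresponding bits of $z$ and $\sigma$.
7. $\mathit{last}_v\to[c_{v,s}=\tilde y_{v,s,g}]$, for the exit node $g$ that carries the first bit of $\tau$.

The sequent has size $N$ with $m\le N=O(m\log^2m)$, and it can be constructed in time polynomial in $m$.

Under $\Psi$, the true arcs split the vertices that are on into disjoint directed cycles and paths, with at least one path. A path may be a single vertex. The inputs $\mathit{first}$ and $\mathit{last}$ mark exactly the ends of these paths, which we call *selected*.

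**Lemma 15.** *Let $a\models\Psi$, and let $v_1,\dots,v_j$ be a selected path. There is exactly one proper solution for $a$ in which all cells off this path are full. In it, all cells on the path hold bits, the decoded values of side $s$ depend only on the letters of side $s$ along the path, and at every vertex $v$ of the path*
$$c_{v,s}=\lambda\Big(\sum_{i=1}^j t_{v_i,s}\,z_s^{\,j-i}\Big),\qquad\text{where }z_s=\sum_{i=1}^j\xi_{v_i,s}.$$
*In particular, $\mathcal N_m$ is true.*

*Proof.* In such a solution, some cell on the path is not full. By items 2 and 4, all cells on the path then hold bits, and $c_{v,s}$ is the same at all its vertices. So item 4 also equates decoded values.

By items 3 to 5, the decoded values of side $s$ describe a run of $B$ on the letters of that side, starting in some state $(z,0,0)$. The component $z$ never changes, and the final value of $\sigma$ is $z_s$. Item 6 thus forces $z=z_s$, which determines the run. Horner's rule and item 7 give the stated value of $c_{v,s}$. Finally, $y_{v,s,g}=\tilde y_{v,s,g}\oplus c_{v,1-s}$ determines the remaining cells.

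Conversely, these values satisfy all conditions on the path. No true arc joins the path to another vertex. Every other clause is therefore satisfied by a control input or by full cells. ∎

**Theorem 16.** *Every MLK-proof of $\mathcal N_m$ has weight, and hence size, at least $N^4/2^{O(\sqrt{\log N})}$, where $N$ is the size of $\mathcal N_m$.*

*Proof.* Suppose some proof has weight at most $mL/2$. Charge the size of each minimality axiom $\Lambda\vdash_M\neg p$ with $p\in W$ to the vertex at which $p$ lies. Fewer than $m/2$ vertices are charged more than $L$, and $\mathcal G_m$ has at least $m$ vertices. By Theorem 2 there is a path $v_1,\dots,v_m$ on which every vertex is charged at most $L$.

Fix the control inputs so that this path is selected and all other vertices are off. This satisfies $\Psi$. Set the letters off the path to zero, and set $t_{v_i,0}=t_{v_i,1}=t_i$ for the $t$ of Lemma 13. The remaining inputs form two blocks $a_s=(\xi_{v_1,s},\dots,\xi_{v_m,s})$.

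By item 1 of Definition 14, all cells off the path are full in every solution. So by Lemma 15, each pair $(a_0,a_1)$ has a unique proper solution. On the path, it satisfies
$$c_{v,s}=h_t(a_s),\qquad y_{v,s,g}=h_t(a_{1-s})\oplus\tilde y_{v,s,g},$$
where $\tilde y_{v,s,g}$ depends only on $a_s$. The bit in every cell on the path is thus an $h_t$-masked function.

For each cell atom $p$ on the path, let $G_p$ be the disjunction of all guards for $p$, with the fixed inputs substituted. By the choice of the path, $G_p$ has at most $L$ leaves.

By Lemma 9(1), no pair satisfies a guard for an atom off the path. By Lemma 9(2), every pair therefore satisfies some $G_p$. Moreover, if $p=y^b$, then Lemma 9(1) shows that $y$ holds $1-b$ in the proper solution for every model of $G_p$.

There are $O(mk^2)\le m^2$ formulae $G_p$. Lemma 10 with $A=\mathbb F^m$ now gives a formula with at most $L$ leaves that accepts at least a fraction $m^{-2}$ of $\mathbb F^m$ and on whose models $h_t$ is constant. This contradicts Lemma 13.

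Hence the weight exceeds $mL/2=m^42^{-17w-1}$. The theorem follows from $m\le N=O(m\log^2m)$. ∎

The next theorem shows why we stop at the exponent 4. Let SUB be the NP language of pairs $(\Gamma,M)$ such that $M$ contains a model of $\Gamma$, where $M$ is given by its characteristic vector.

**Theorem 17.** *If SUB has formulae of size $O(n^\alpha)$ on inputs of length $n$, then every true sequent of size $N$ has an MLK-proof of weight at most $N^{\alpha+1+o(1)}$. Hence a weight lower bound of $N^{4+\varepsilon}$, for any infinite family of true sequents and any $\varepsilon>0$, would imply that SUB has no formulae of size $O(n^{3+\varepsilon/2})$.*

*Proof.* Let $P$ be the set of atoms of the true sequent $\Gamma\vdash_M\Delta$. If $P$ is empty, LK suffices. Otherwise encode $\Gamma$ with $O(N\log N)$ bits, and fix these bits in the formula for SUB. We obtain a formula $U$ over $P$, of size at most $N^{\alpha+o(1)}$, whose models are the supersets of models of $\Gamma$.

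Put $A_p=R_p=U[p/\bot]$. As $U$ is monotone, $A_p$ implies $U$. Over $P$, the models of $U\wedge E$ are exactly the minimal models of $U$, which are those of $\Gamma$. So all classical sequents in Lemma 6 are true and have LK-proofs. The resulting MLK-proof has at most $N$ minimality axioms, each of size $O(|U|)$. ∎

## Separating the fragments of MLK

The same masking works without a network. Let $h$ be an $\wedge,\vee$-tree of literals in $n$ variables. The saturation sequent $\mathcal S(h)$ has two blocks $x_0,x_1$ of $n$ inputs, and $\Psi=\emptyset$. Its cells are $c_0$, $c_1$, and $y_{s,g}$ for each side $s$ and node $g$ of $h$. With $\tilde y_{s,g}$ abbreviating $y_{s,g}\oplus c_{1-s}$, the set $\Theta$ consists of

- $[\tilde y_{s,g}=g(x_s)]$ for each literal node $g$,
- $[\tilde y_{s,g}=\tilde y_{s,g'}\circ\tilde y_{s,g''}]$ for each inner node $g=g'\circ g''$,
- $[c_s=\tilde y_{s,g}]$ for the root $g$.

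The sequent has size $O(|h|+n)$, and its clauses have width at most 8.

Every cell shares a condition with $c_0$ or $c_1$, and the root conditions mention both. So in a proper solution all cells hold bits. By induction on $g$, each pair $(a_0,a_1)$ has exactly one proper solution, namely
$$c_s=h(a_s),\qquad y_{s,g}=g(a_s)\oplus h(a_{1-s}).$$
Thus $\mathcal S(h)$ is true, and the bit in every cell is $h$-masked.

The covering argument in the next proof resembles Ko's (1983) proof that P-selective sets have small circuits.

**Lemma 18.** *If $\mathcal S(h)$ has an $\mathrm{MLK}_d$-proof of weight $S$, then $h$ is equivalent to a $\Sigma_{d+1}$-formula of size $O(nS^2)$.*

*Proof.* The proof has $r\le S$ guards, each a $\Pi_d$-formula of size $O(S)$. By Lemma 9 they meet the hypotheses of Lemma 10 for every non-empty $A$.

Start with $A=h^{-1}(1)$. While $A$ is non-empty, Lemma 10 gives a $\Pi_d$-formula of size $O(S)$ that accepts at least $|A|/r$ points of $A$. The function $h$ is constant on its models, so it equals 1 there. Remove the accepted points from $A$ and repeat.

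As $(1-1/r)^{rn}2^n<1$, the process ends within $rn$ rounds. The disjunction of the formulae found is equivalent to $h$. ∎

**Lemma 19.** *If $d\ge1$ and $h\in\Pi_{d+1}$, then $\mathcal S(h)$ has a polynomial-size $\mathrm{MLK}_{d+1}$-proof, provided the top conjunction of $h$ is bracketed to the left.*

*Proof.* Let $h=D_1\wedge\dots\wedge D_l$ with $D_i\in\Sigma_d$. Put $\kappa_i=D_1\wedge\dots\wedge D_{i-1}\wedge\overline{D_i}$ for $i\le l$, and $\kappa_{l+1}=h$. A *case* is a formula $\kappa=\kappa_i(x_0)\wedge\kappa_j(x_1)$, which lies in $\Pi_{d+1}$.

The disjunction of the $(l+1)^2$ cases has a polynomial-size LK-proof. By $(\vee\vdash_M)$ and (M-cut), it suffices to derive $\kappa,I,\Theta\vdash_M\neg W$ for each case $\kappa$.

On both sides, $\kappa$ fixes the values of all nodes of the top conjunction, including the root. Every other node is a subformula of some $D_i$ and lies in $\Sigma_d$. So for each $p\in W$ there is a formula $T_p\in\Sigma_d\cup\Pi_d$ over the inputs which, given $\kappa$, says that $p$ belongs to the proper solution. It is a constant, a subformula of some $D_i(x_s)$, or the negation of such a subformula.

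Let $Q_p$ be the formula $\overline{T_p}\vee p$, where $p$ is distributed over the top conjunction of $\overline{T_p}$ if $\overline{T_p}\notin\Sigma_d$. Then $Q_p\in\Pi_{d+1}$. We apply Lemma 6 with $P=W$ and
$$U=\kappa\wedge\bigwedge I\wedge\bigwedge_{q\in W}Q_q,\qquad R_p=\overline{T_p},\qquad A_p=\kappa\wedge\bigwedge I\wedge\overline{T_p}\wedge\bigwedge_{q\ne p}Q_q.$$
The formula $A_p$ lies in $\Pi_{d+1}$ and does not contain $p$. Its equivalence with $U\wedge R_p$ has a short LK-proof, since $\overline{T_p}$ implies $Q_p$.

From $U,E$ we obtain $\kappa$, $I$, and all equivalences $p\leftrightarrow T_p$. Each clause of $\Theta$ follows from boundedly many of these equivalences and of the node values fixed by $\kappa$. The equivalences also show that $c_0$ is not full, which gives $U,E\vdash\neg W$.

It remains to prove $\kappa,I,\Theta\vdash U$. If $c_0$ is full, we derive that all cells are full, so every $Q_p$ holds. Otherwise we derive that all cells hold bits. We then derive $\tilde y_{s,g}\leftrightarrow g(x_s)$ from the leaves to the root, and finally $p\leftrightarrow T_p$ for all $p$.

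Apart from taking apart and assembling conjunctions, each step above is an instance of a constant-size tautology. All the LK-proofs therefore have polynomial size. ∎

**Theorem 20.** *For every $d\ge1$ there are an $\varepsilon>0$ and an infinite family of true sequents, with antecedents consisting of clauses of width at most 8, that have polynomial-size $\mathrm{MLK}_{d+1}$-proofs but require $\mathrm{MLK}_d$-proofs of weight $2^{N^\varepsilon}$, where $N$ is their size.*

*Proof.* The formula of Theorem 3 is a disjunction of at most $n$ read-once $\Pi_{d+1}$-formulae. A disjunction of $\Sigma_{d+1}$-formulae has depth $d+1$. So one of the disjuncts, say $h$, needs $\Sigma_{d+1}$-formulae of size $2^{n^{\Omega(1)}}$. Bracket its top conjunction to the left. The sequent $\mathcal S(h)$ has size $O(n)$, and Lemmas 18 and 19 give the two bounds. ∎

## Separating CIRC and OTAB

When all atoms are minimised, CIRC (Bonatti and Olivetti 2002) works with sequents $\Sigma;\Gamma\vdash_P\Delta$, where $\Sigma$ and $P$ are sets of atoms, and it has three rules:

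$$\frac{\Gamma,\neg P\nvdash q}{q,\Sigma;\Gamma\vdash_P\Delta}\,(\mathrm C1)\qquad
\frac{\Sigma,\Gamma\vdash\Delta}{\Sigma;\Gamma\vdash_P\Delta}\,(\mathrm C2)\qquad
\frac{q,\Sigma;\Gamma\vdash_P\Delta\quad\Sigma;\Gamma,\neg q\vdash_P\Delta}{\Sigma;\Gamma\vdash_{P\cup\{q\}}\Delta}\,(\mathrm C3)$$

The premise of (C1) is derived in a sound calculus for classical non-entailment, and that of (C2) in LK. A proof of $\Gamma\vdash_M\Delta$ is a derivation of $\emptyset;\Gamma\vdash_P\Delta$, where $P$ contains all atoms of the sequent.

Of OTAB we need only one fact, cf. (Beyersdorff and Chew 2014b). A fully expanded branch may be ignored if it contains $F\neg r$ but not $Tr$, for some atom $r$.

**Theorem 21.** *Let $\phi_n=\bigvee_{i=1}^n(p_i\wedge q_i)$. The sequents $\phi_n\vdash_M\neg r$ have OTAB-proofs of size $O(n^2)$, but their CIRC-proofs contain at least $2^n$ sequents. Hence CIRC does not simulate OTAB.*

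*Proof.* The tableau starts with $T\phi_n$ and $F\neg r$. Expanding $T\phi_n$ fully gives $n$ branches. None of them contains $Tr$, so all may be ignored.

Now take a CIRC-proof, and let $M$ consist of $r$ and exactly one of $p_i,q_i$ for each $i$. Walk upwards from the final sequent. At each application of (C3), move to the left premise if $q\in M$ and to the right premise otherwise. The walk ends at a conclusion $\Sigma;\phi_n,\neg Z\vdash_P\neg r$ of (C1) or (C2). Here $\Sigma\subseteq M$, $Z\cap M=\emptyset$, and every atom lies in $\Sigma\cup Z\cup P$.

Rule (C1) would require a model of $\phi_n$ inside $\Sigma\subseteq M$, and there is none. So the rule is (C2), and $\Sigma,\phi_n,\neg Z\vdash\neg r$ is true. Then $Z$ meets every pair $\{p_i,q_i\}$, since otherwise the complement of $Z$ would be a countermodel. Hence $Z$ determines $M$, and the $2^n$ choices of $M$ lead to different sequents. ∎

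## Conclusion

The simulation of OTAB by MLK is the first step of an infinite chain
$$\mathrm{OTAB}\le_p\mathrm{MLK}_1<\mathrm{MLK}_2<\dots<\mathrm{MLK},$$
in which every strict step is an exponential separation. Beyersdorff and Chew (2014b) observed that OTAB does not simulate CIRC, so Theorem 21 makes these two systems incomparable.

They also asked whether proof lengths in MLK are tied to those in LK, as happens for some calculi for default and autoepistemic logic. Our lower bounds need no lower bound for LK, although every $\mathrm{MLK}_d$ contains all of LK. For unrestricted MLK our bound is only polynomial, so it does not exclude a polynomial relation between the two systems. By Theorem 17, an exponent above 4 would have to come from a supercubic formula lower bound for NP, or from the cost of the proof outside its minimality axioms.
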